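# Polynomial Inapproximability of the Canadian Traveler Problem with Sensing or Repeated Trips

Claude

*Autonomous unpublished manuscript*

## Abstract

Navigation under uncertainty often requires paying for information before using it. In the Canadian Traveler Problem (CTP) an agent crosses a graph whose edges are blocked at random, and minimizes its expected cost. We study two standard variants, both with undirected and independent edges.

First, we show that CTP with remote sensing on $k$ disjoint paths is PSPACE-hard to approximate within $k^{1/4-\varepsilon}$. This holds when every path has at most six edges and the cost of sensing is a distance. Previous work established NP-hardness of exact optimization on disjoint paths.

Second, we show that Repeated CTP, which has no remote sensing, is PSPACE-hard to approximate within $m^{1/6-\varepsilon}$ on graphs with $m$ edges.

Both proofs use the random blockages as a hash function that binds the agent to one transcript of an interactive proof. In contrast, sensing on disjoint paths has a 16-approximation when its cost does not depend on the agent's location.

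# Chapter 1. Introduction

A driver who fears that a road is closed may climb a hill and look at it from afar. The road up the hill may be closed too, and may itself be visible from another hill. A delivery company faces a similar choice when it sends its first truck on a detour, so that later trucks can use a better route.

The first situation is modeled by *Sensing-CTP* [3], and the second by *Repeated CTP* [5]. Both extend the problem of Papadimitriou and Yannakakis [1]. Zarchy's thesis [2] reduces sensing to dependencies between edges, studies the complexity of disjoint path graphs, and solves small instances of Sensing-CTP by exponential search.

The practical question is whether a nearly optimal policy can be found efficiently. The reductions of Fried et al. [4] have very small gaps, and those authors leave approximation open.

In this work we show that for both variants the best efficient approximation ratio is polynomial in the size of the graph, unless PSPACE = BPP. A linear ratio is easy to obtain, and we prove polynomial lower bounds.

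The main obstacle is independence. An observed edge says nothing about any other edge, and the agent can always walk back and revise a choice. A polynomial gap must survive an agent that can afford polynomially many revisions. We arrange that every revision sends the agent to a fresh random part of the graph, where its earlier observations are useless.

Chapter 2 gives definitions and earlier work. Chapter 3 proves the hardness results. Chapter 4 gives the approximation algorithm, and Chapter 5 summarizes.

# Chapter 2. Background

## 2.1 The Canadian Traveler Problem

An instance is an undirected graph with nonnegative weights, a source $s$ and a target $t$. Each edge is open with a given probability, independently of the others, and its status never changes. An edge is *sure* if this probability is 1, and *uncertain* otherwise.

The agent sees the edges incident to its location, pays the weight of every edge it traverses, and stops at $t$. We assume that some $s$–$t$ path is sure. We write $C^*$ for the least expected cost of a policy, and $m$ for the number of edges.

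- In **Sensing-CTP**, an agent at $v$ may also pay $SC(v,e)$ to learn the status of an edge $e$. Sensing is *location-independent* if this cost depends only on $e$. It is *distance-based* if the vertices have positions in a Euclidean space and $SC(v,e)$ is the distance from $v$ to the nearer endpoint of $e$. The weights are given separately from the positions.
- In **Repeated CTP**, $N$ agents travel from $s$ to $t$ one after another. Each knows everything its predecessors saw. There is no remote sensing, and the cost is the total over all trips.
- In **Dep-CTP**, there is one trip and no remote sensing, and the statuses are drawn from a Bayesian network.

A *disjoint path graph* consists of $k$ paths that meet only at $s$ and $t$. As in [2], the *value of clairvoyance* is measured by the ratio $RV$ between $C^*$ and the expected weight of the shortest open path.

## 2.2 Interactive Proofs

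The only external result our proofs need is Shamir's protocol for quantified Boolean formulas [7], which builds on [9]. We use Shen's version [8], in the following form.

**Lemma 2.1.** For a quantified Boolean formula $\Phi$ one can compute numbers $R,d\le \mathrm{poly}(|\Phi|)$ with the following property. For every finite field $F$ there is a test, running in time $\mathrm{poly}(|\Phi|,\log|F|)$, on sequences $(f_1,r_1,\dots,f_R,r_R)$. Here $f_i$ is a univariate polynomial over $F$ of degree at most $d$, and $r_i\in F$. There are also polynomials $f_i^*$ of degree at most $d$, determined by $r_1,\dots,r_{i-1}$, such that:

1. If $\Phi$ is true and $f_i=f_i^*$ for all $i$, the test accepts.
2. If $\Phi$ is false and the test accepts, then for some $i$ we have $f_i\ne f_i^*$ and $f_i(r_i)=f_i^*(r_i)$.

In item 2, round $i$ is a round in which the prover's false claim turns into a true one.

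## 2.3 Related Work

**Variants of CTP.** Basic CTP is PSPACE-complete [4], and is solvable in polynomial time on disjoint paths [3]. On disjoint paths, exact optimization becomes NP-hard with dependencies [2] or with location-dependent sensing [4]. We take the use of dead-end paths as lookout points from [4].

Repeated CTP has optimal algorithms on disjoint paths and heuristics on general graphs [5]. Lee and Ornik [6] give heuristics for a model in which some edges are visible for free from each vertex. Our sensing instances use only free or prohibitively expensive sensing, so they are essentially of that kind.

**Upper bounds.** Trying $k$ disjoint paths in order of weight costs at most $2k-1$ times the shortest open path. The analogous strategy on general graphs gives ratio $O(m)$ [17], for all the variants above.

**Techniques.** Interactive proofs were applied to the inapproximability of stochastic problems by Condon et al. [13]. Drawing challenges from a hash of the transcript is due to Fiat and Shamir [10], and Lemma 2.1(2) is an instance of round-by-round soundness [11]. The sum-check protocol has been used to prove hardness of Nash equilibria, together with Fiat–Shamir [12], and hardness of directed Steiner tree [14]. Our contribution is to realize both the hash function and the verifier's memory by independent undirected edges, with no cryptographic assumption.

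# Chapter 3. Theoretical Analysis

## 3.1 Common Tools

### Transcripts as words

Fix a formula $\Phi$ and a constant integer $\ell\ge2$. For a power of two $T$, chosen below, put
$$D=T^{2\ell+3},\qquad b=\log_2 D,\qquad \Lambda=T^{\ell^2}.$$
A *letter* consists of one *control bit* and $b$ *noise bits*, so there are $2D$ letters. Apply Lemma 2.1 to the field with $D^\ell$ elements. Write its test as a Boolean circuit of fan-in two.

A complete word has $R+1$ blocks.

- Block $i\le R$ begins with $(d+1)b\ell$ letters, whose control bits encode $f_i$. It ends with $\ell$ letters, whose noise bits encode $r_i$.
- The last block has one letter for each gate of the circuit. Its control bit is the claimed value of that gate.

Let $H$ be the length of a complete word. Let $\Psi$ be the usual CNF, with at most three literals per clause, stating that all gate values are correct and the output is 1. Its variables are the bits of the word. Let $J$ be its number of clauses.

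Choose $T$ to be the least power of two such that
$$T\ge \max\{32,\ d,\ 8H(J+H(b+1))\}\qquad\text{and}\qquad \Lambda Te^{-T}\le1. \tag{1}$$
Since $H$ and $J$ are polynomial in $|\Phi|$ and $\log T$, the numbers $T,D,\Lambda$ and the field size are polynomial in $|\Phi|$.

Call a word *bad* if it ends at the end of a block $i\le R$, with $f_i\neq f_i^*$ and $f_i(r_i)=f_i^*(r_i)$. We have three properties.

- **(W1)** If $\Phi$ is true, each control bit can be chosen from the preceding letters so that the complete word satisfies $\Psi$, whatever the noise bits are.
- **(W2)** If $\Phi$ is false, every word satisfying $\Psi$ has a bad prefix.
- **(W3)** Every word has at most $d2^\ell$ bad extensions by exactly $\ell$ letters.

The first two restate Lemma 2.1. For the third, $f_i-f_i^*$ has at most $d$ roots, and the $\ell$ control bits are arbitrary.

### The window graph

The tree of all words is exponentially large. We fold it by remembering only the last $\ell$ letters.

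**Definition 3.1.** The *window graph* has a node $(h,z)$ for each $0\le h\le H$ and each word $z$ of length $\min(h,\ell)$. For $h<H$ and each letter $\gamma$, an arc labeled $\gamma$ leads from $(h,z)$ to $(h+1,z')$, where $z'$ consists of the last $\min(h+1,\ell)$ letters of $z\gamma$. We call $h$ the *layer*. The node in layer 0 is the *root*, and the nodes in layer $H$ are *final*.

The number of arcs lies between $D^\ell$ and $H(2D)^{\ell+1}$. It is therefore at least $\Lambda^2$ and at most $\Lambda^{2+O(1/\ell)}$.

**Definition 3.2.** Suppose the arcs have independent random states, and the state of an arc determines whether it is *present*. An *explorer* starts by visiting the root. On first visiting a node, it learns the states of the arcs leaving it. In one step it *takes* a present arc, not taken before, out of any visited node, and visits its head. It may use additional randomness that is independent of the states.

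A *collision* is a step whose head was already visited. Before the first collision, the taken arcs form a tree. Each visited node then has a unique *word*, read along the tree from the root. The explorer *cheats* if it produces a collision or visits a node whose word is bad.

**Lemma 3.3.** If each arc is present with probability at most $\pi=T/D$, then an explorer making at most $\Lambda$ steps cheats with probability at most $1/8$.

*Proof.* Stop the explorer when it first cheats. Suppose we mark some arcs as the process runs, each before its state is revealed. The product of $\mathbf 1[\text{present}]/\pi$ over the revealed marked arcs is a nonnegative supermartingale. Hence
$$\Pr[\text{exactly } r \text{ arcs are marked, and all are present}]\le\pi^r. \tag{2}$$

Consider a collision at a node of layer $h$. The old and new arcs into it give two distinct words that lead to this node. Thus $h>\ell$, the two words share their last $\ell$ letters $w$, and their prefixes of length $h-\ell$ differ. Let $x,x'$ be the nodes of these prefixes.

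Every proper prefix of either word is the word of a visited node, and each visited node has only one word. So the paths labeled $w$ from $x$ and from $x'$ use different nodes in layers $h-\ell,\dots,h-1$. They consist of $2\ell$ distinct present arcs. The tail of each arc is a tree descendant of $x$ or $x'$ respectively, so it was visited no earlier than that node.

Now fix $i,i'\le\Lambda$ and a word $w$ of length $\ell$. Whenever a node is first visited, mark those of its outgoing arcs that lie on the path labeled $w$ from the $i$-th or $i'$-th visited node, provided that node has been visited by then. A collision implies the event in (2), with $r=2\ell$, for some $(i,i',w)$. Its probability is at most
$$\Lambda^2(2D)^\ell\pi^{2\ell}=(2/T)^\ell.$$

If a bad word is reached, consider its ancestor $\ell$ layers earlier. When that ancestor is visited, its at most $d2^\ell$ bad extensions are determined, by (W3). Marking along each in turn bounds the probability of a bad word by
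$$\Lambda d2^\ell\pi^\ell\le(2/T)^\ell.$$
The sum of the two bounds is at most $1/8$. ∎

### Blind looks

In our constructions every uncertain edge is open with the same small probability $p$. It has a *key*, which is a place from which it can be seen.

We declare an edge *exposed* when the agent first visits its key. If the agent sees the edge before that, we say that it is exposed by a *blind look*. The *censored run* of a policy treats every edge exposed by a blind look as permanently blocked, and all other edges according to their true status.

**Lemma 3.4.** Stop the true and censored runs by the same rule. If the censored run makes at most $1/(8p)$ blind looks, the two runs coincide with probability at least $7/8$.

*Proof.* They agree until a blind look meets an open edge. At each blind look, the status of the edge is independent of the censored history. The claim follows by a union bound. ∎

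## 3.2 CTP with Sensing

**Theorem 3.5.** For every $\varepsilon>0$, it is PSPACE-hard to distinguish Sensing-CTP instances on $k$ disjoint paths with $C^*\le k^{\varepsilon}$ from those with $C^*\ge k^{1/4-\varepsilon}$. This holds with distance-based sensing on a line, at most six edges per path, and at most two uncertain edges per path.

**Proof outline.** We describe a system of inference rules that copies a word along the window graph and checks $\Psi$ at the end. A rule is represented by many paths, of which few are open. Its premises are the places from which the open ones can be identified, and its conclusion is the place they lead to.

*Proof.*

**Facts.** There are four kinds of facts:

- $\mathrm{node}(x)$, for each node $x$;
- $\mathrm{arc}(e)$, for each arc $e$;
- $\mathrm{bit}(x,j,v)$, for $x$ in layer $h$, $1\le j\le h(b+1)$ and $v\in\{0,1\}$;
- $\mathrm{ok}(x,c)$, for each final $x$ and $1\le c\le J$.

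The fact $\mathrm{bit}(x,j,v)$ is meant to say that bit $j$ of the word of $x$ equals $v$. The fact $\mathrm{ok}(x,c)$ is meant to say that this word satisfies the first $c$ clauses. We write $\mathrm{ok}(x,0)$ for $\mathrm{node}(x)$.

**Rules.** For every arc $e$ from $x$ to $y$ we have:

1. $\mathrm{node}(x)\Rightarrow\mathrm{arc}(e)$.
2. $\mathrm{arc}(e)\Rightarrow\mathrm{node}(y)$.
3. $\mathrm{arc}(e)\Rightarrow\mathrm{bit}(y,j,v)$, for each of the $b+1$ new positions $j$, where $v$ is the corresponding bit of the label of $e$.
4. $\mathrm{arc}(e),\ \mathrm{bit}(x,j,v)\Rightarrow\mathrm{bit}(y,j,v)$, for each old position $j$ and both values of $v$.

For every final $x$ and every literal "bit $j$ equals $v$" of clause $c$ we have:

5. $\mathrm{ok}(x,c-1),\ \mathrm{bit}(x,j,v)\Rightarrow\mathrm{ok}(x,c)$.

A rule with one premise is regarded as having that premise twice.

**The graph.** Put $p=1/(8\Lambda)$ and $M=T/p^2$. Each rule of type 1 gets $M/D$ paths, which is an integer since $\ell\ge2$. Every other rule gets $M$ paths. Each path has the form $s,u_1,\dots,u_5,t$, as follows.

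| Edge | $su_1$ | $u_1u_2$ | $u_2u_3$ | $u_3u_4$ | $u_4u_5$ | $u_5t$ |
|---|---|---|---|---|---|---|
| Weight | 1 | 0 | 0 | 0 | 0 | $\Lambda$ or 0 |
| Open with probability | 1 | $p$ | 1 | $p$ | 1 | 1 |

The last edge has weight 0 exactly when the conclusion has the form $\mathrm{ok}(x,J)$. We also add a sure *default edge* $st$ of weight $\Lambda$.

**Positions.** A *site* is an integer multiple of $\Lambda$ on the line. Give each fact its own site, and put $s$ at the site of $\mathrm{node}(\mathrm{root})$. On every path of a rule, put $u_2$ at the site of the first premise, $u_4$ at the site of the second premise, and $u_5$ at the site of the conclusion. Every other vertex gets a site of its own.

Every sensing action is therefore free or costs at least $\Lambda$. The keys of $u_1u_2$ and $u_3u_4$ are the sites of the first and second premise. The agent *holds* a fact once it has been at its site.

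There are $O(T)$ rules per arc. The construction takes polynomial time, and
$$\Lambda^4\le k\le\Lambda^{4+O(1/\ell)}. \tag{3}$$

**Lemma 3.6.** If $\Phi$ is true, then $C^*\le3T$.

*Proof.* The agent performs all free sensing at each site it visits. When it holds both premises of a rule, it knows which paths of that rule are open. It *applies* the rule by walking from $s$ to $u_5$ on an open path and back, at cost 2.

Starting at the root, it proceeds layer by layer. At node $x$ it chooses the next control bit by (W1). There are $D$ arcs out of $x$ with this control bit, and their type 1 rules have $M$ paths in total. It applies one of these rules that has an open path, and so obtains $\mathrm{arc}(e)$. Rules 2–4 then give the node fact of the head of $e$, and all the bits of the extended word.

At the final node the word satisfies $\Psi$. The agent applies one rule of type 5 for each clause. In the last application it continues to $t$.

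By (1), there are at most $T$ applications. Each needs an open path in a new group of $M$ paths, and the choice of this group depends only on earlier groups. So each fails with probability $(1-p^2)^M\le e^{-T}$. On failure the agent takes the default edge. Its expected cost is at most $2T+\Lambda Te^{-T}\le3T$. ∎

**Lemma 3.7.** If $\Phi$ is false, every policy pays at least $\Lambda$ with probability at least $3/4$.

*Proof.* Stop the policy just before an action that would bring its cost to $\Lambda$ or more. It then uses no paid sensing and no edge of weight $\Lambda$, and it leaves $s$ fewer than $\Lambda$ times.

Blind looks occur only at vertices $u_1$ and $u_3$. In the censored run a blind look blocks further progress on the path, so there is at most one per departure from $s$. Thus Lemma 3.4 applies.

In the censored run, the agent crosses an uncertain edge only if that edge is truly open and the agent already holds the corresponding premise. Arriving at $u_2$ or $u_4$ therefore gives no new fact. Every new fact is the conclusion of a rule whose premises are held and which has an open path.

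Let the state of an arc consist of the statuses on the paths of its type 1 rule. Call the arc present if one of these paths is open. The states are independent, and an arc is present with probability at most $(M/D)p^2=T/D$.

An explorer can simulate the censored run, taking $e$ when $\mathrm{arc}(e)$ is first held. Indeed, the run consults the states of arcs out of $x$ only after it holds $\mathrm{node}(x)$, and by then the explorer has visited $x$. All other statuses, and the coins of the policy, serve as additional randomness. This explorer makes fewer than $\Lambda$ steps.

Suppose it does not cheat. By induction over rules 2–5, every bit fact and ok fact that is held concerns a visited node and is true of the word of that node. For rule 4 this uses the absence of collisions: $e$ is the only taken arc into $y$, so the word of $y$ extends the word of $x$.

Reaching $t$ requires some fact $\mathrm{ok}(x,J)$, so the word of $x$ would satisfy $\Psi$. By (W2), one of its ancestors would have a bad word, which is a contradiction.

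Hence the true run reaches $t$ at cost below $\Lambda$ only if it differs from the censored run or the explorer cheats. By Lemmas 3.3 and 3.4, this has probability at most $1/4$. ∎

So $C^*\le3T$ if $\Phi$ is true, and $C^*\ge3\Lambda/4$ if it is false. Since $T=\Lambda^{1/\ell^2}$, the theorem follows from (3) by taking $\ell$ large. ∎

## 3.3 Repeated CTP

**Theorem 3.8.** For every $\varepsilon>0$, it is PSPACE-hard to distinguish instances of Repeated CTP with $C^*\le N^{1+\varepsilon}$ from those with $C^*\ge\frac34N^2$. This holds on graphs with $m\le N^{6+\varepsilon}$ edges.

**Proof outline.** The first agent explores the window graph along expensive edges. From an arc it has taken, it can inspect pieces of a network of cheap edges. The inspected pieces contain an $s$–$t$ route only if the agent has cheated or its word satisfies $\Psi$. Without such a route, every trip is expensive.

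*Proof.* Put $N=\Lambda$, $p=1/(8\Lambda^2)$ and $M=T/p$.

**Definition 3.9.** A *valve* from $u$ to $v$, of width $W$ and weight $\omega\ge1$, consists of $W$ two-edge paths with private middle vertices. On each path, the edge at $u$ has weight 0 and is open with probability $p$. The edge at $v$ is sure and has weight $\omega$. We call $u$ the *tail*. It is the key of all uncertain edges of the valve.

**The graph.** There is a vertex for each node and each arc of the window graph. The root is $s$.

For each final node $x$, each $1\le c\le J$ and each node $y$, there is a *checkpoint* $(x,c,y)$. We identify all checkpoints $(x,1,x)$ with $s$, and write $(x,J+1,x)$ for $t$.

For each final $x$, each $1\le c\le J$ and each arc $e$ from $y'$ to $y$, there is a *reader* $(x,c,e)$. Its *source* is $(x,c,y)$. Its *destination* is $(x,c+1,x)$ if the label of $e$, in its position in the word, satisfies a literal of clause $c$. Otherwise its destination is $(x,c,y')$. Thus the readers scan a word backwards until they find a letter satisfying the current clause.

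Add a default edge $st$ of weight $\Lambda$ and the following valves. Discard isolated vertices.

| From | To | Width | Weight |
|---|---|---|---|
| a node | each arc leaving it | $M/D$ | $\Lambda$ |
| an arc | its head | $M$ | $\Lambda$ |
| an arc $e$ | each reader $(x,c,e)$ | $M$ | $\Lambda$ |
| a reader | its source | $M$ | 1 |
| a reader | its destination | $M$ | 1 |

There are $\Lambda^{4+O(1/\ell)}$ readers, so $m\le\Lambda^{6+O(1/\ell)}$.

**Lemma 3.10.** If $\Phi$ is true, then $C^*\le2T\Lambda$.

*Proof.* The first agent walks from the root to a final node $x$, choosing control bits by (W1). At each node, the valves to the $D$ arcs with the required control bit have total width $M$.

The resulting word satisfies $\Psi$. Scanning it backwards once for each clause gives a chain of at most $JH$ readers from $s$ to $t$. The agent retraces its walk to $s$, visiting each of these readers from its arc on the way. At a reader it sees which paths of the two valves of weight 1 are open. All this costs at most $(4H+2JH)\Lambda$.

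Each of the $\Lambda$ agents then follows the chain, at cost at most $2JH$. The total is at most $T\Lambda$, by (1).

The plan needs an open edge in each of at most $2H+3JH\le T$ groups of $M$ edges. Each group is chosen independently of its own statuses. So the plan fails with probability at most $Te^{-T}$. On failure the first agent returns to $s$, and all agents use the default edge. This adds at most $Te^{-T}\Lambda^2\le\Lambda$ in expectation. ∎

**Lemma 3.11.** If $\Phi$ is false, every policy pays at least $\Lambda^2$ with probability at least $3/4$.

*Proof.* Stop the policy just before its total cost would reach $\Lambda^2$. A blind look requires entering a valve from its head, which costs at least 1. So Lemma 3.4 applies.

In the censored run, no vertex is first reached through a valve of which it is the tail. Hence an arc is first reached from the node it leaves, a node other than the root from an arc entering it, and a reader from its arc.

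Let the state of an arc consist of the statuses in the valve leading to it. Call the arc present if this valve has an open path, which has probability at most $(M/D)p=T/D$. An explorer can simulate the censored run, taking an arc when its vertex is first reached. Each such step costs $\Lambda$, so there are fewer than $\Lambda$ of them. By Lemmas 3.3 and 3.4, it suffices to show that the censored run cannot finish unless this explorer cheats.

Suppose it finishes without cheating. One of the $\Lambda$ trips costs less than $\Lambda$. That trip contains a simple $s$–$t$ path that crosses only valves of weight 1. Apart from middle vertices, this path alternates between checkpoints and readers, and the arc of each reader on it has been taken. All its readers have the same first coordinate $x$, because the networks for different $x$ meet only at $s$ and $t$.

At most one taken arc enters each node. So, for this $x$, every checkpoint is the source of at most one visited reader, and $t$ is the source of none.

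The last reader on the path must therefore be crossed from source to destination. It is the only visited reader with that source, so the preceding reader is also crossed from source to destination. By induction, all of them are. (This is the usual argument for undirected reachability in a deterministic computation; see [16].)

The path thus begins with a taken arc into $x$. For each clause in turn, it follows the tree backwards from $x$ to a letter that satisfies the clause. So the word of $x$ satisfies $\Psi$. By (W2) the explorer has visited a bad word, which is a contradiction. ∎

Since $T=\Lambda^{1/\ell^2}$, the theorem follows by taking $\ell$ large. ∎

## 3.4 Consequences

The gaps apply to executing a policy, as well as to estimating its value.

**Corollary 3.12.** Fix $\varepsilon>0$. Unless PSPACE = BPP, no randomized polynomial-time policy has approximation ratio $k^{1/4-\varepsilon}$ for Sensing-CTP on disjoint paths, or ratio $m^{1/6-\varepsilon}$ or $N^{1-\varepsilon}$ for Repeated CTP. Unless PSPACE = P, no deterministic polynomial-time algorithm estimates $C^*$ within these factors.

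*Proof.* The second statement follows from the gaps. For the first, sample the statuses and run the policy. Accept $\Phi$ if the cost is below $\Lambda$, or below $\Lambda^2$ for Repeated CTP.

If $\Phi$ is true and $\ell$ is large, the expected cost is at most a quarter of this threshold. By Markov's inequality we accept with probability at least $3/4$. If $\Phi$ is false, we accept with probability at most $1/4$, by Lemmas 3.7 and 3.11. ∎

**Corollary 3.13.** For Sensing-CTP on disjoint paths, $RV$ is PSPACE-hard to approximate within $k^{1/4-\varepsilon}$.

*Proof.* In Section 3.2 every path has weight at least 1. Some path of weight 1 is open with probability at least $1-e^{-T}$. So the expected weight of the shortest open path lies between 1 and 2. ∎

Slightly richer graphs give a larger exponent. They also address a point raised in [4], that the hardness proof of [2] uses an essentially unrestricted Bayesian network.

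**Corollary 3.14.** Sensing-CTP on series-parallel graphs is PSPACE-hard to approximate within $m^{1/3-\varepsilon}$. The same factor holds for Dep-CTP on general graphs when the Bayesian network is a forest of stars.

*Proof.* Use the rules of Section 3.2, with $p=1/(8\Lambda)$. Give each rule three vertices $a_1,a_2,a_3$, at the sites of its two premises and its conclusion. Replace its paths by:

- a valve from $a_1$ to $s$ and a valve from $a_2$ to $a_1$, both of weight 1;
- a sure edge $a_2a_3$ of weight 0;
- a sure edge $a_3t$, weighted as $u_5t$ was.

Middle vertices get private sites. The valves have width $T/p$, except that the first valve of a type 1 rule has width $T/(pD)$. The graph is series-parallel, and $m\le\Lambda^{3+O(1/\ell)}$.

The key of a valve edge is now the site of its tail. An arc is present if the first valve of its rule has an open path, which has probability at most $T/D$. Each blind look costs 1, so the proof of Lemma 3.7 applies unchanged. In Lemma 3.6, an application now costs 4 and fails with probability at most $2e^{-T}$, giving $C^*\le5T$.

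For Dep-CTP we simulate sensing by copies of edges, as in [2]. At $s$ and at each $a_3$, attach a pendant copy of every uncertain edge whose key is that site. A copy always has the status of its original. Each fact is the conclusion of at most $2D$ rules, so the size grows by a factor $O(D)=\Lambda^{O(1/\ell)}$. The policy for true formulas still works. Conversely, every Dep-CTP policy can be simulated in the sensing instance at no extra cost. ∎

# Chapter 4. Location-Independent Sensing

The dependence on location in Theorem 3.5 is essential.

**Theorem 4.1.** Sensing-CTP on disjoint paths with location-independent sensing costs has a deterministic polynomial-time 16-approximation.

**Proof outline.** We test each path with doubling budgets, and order the paths by an index, as in [3]. The lower bound is an amortization in the style of [15].

*Proof.* Let path $i$ have weight $W_i$ and be open with probability $Q_i$. Discard paths with $Q_i=0$. Let $V_i(\tau)$ be the set of its edges that begin within distance $\tau$ of $s$ along the path. Define
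$$\varphi_i(\tau)=\min_S\ \Pr[\text{all edges of } V_i(\tau)\cup S\text{ are open}],\qquad \kappa_i=\int_0^{W_i}\varphi_i(\tau)\,d\tau,$$
where $S$ ranges over sets of edges of path $i$ with total sensing cost at most $\tau$. The function $\varphi_i$ is nonincreasing.

**Lower bound.** Take any policy. Charge to path $i$ the cost of sensing its edges and of traversing each of them for the first time.

Fix the coins of the policy and the statuses of the other paths. Let $X_i$ be the event that the policy would reach $t$ by path $i$ if that path were entirely open. This event is independent of the statuses on path $i$.

Suppose $X_i$ holds, and let $\tau<W_i$. In the hypothetical run, consider the first action that raises the charge of path $i$ above $\tau$. The real run also performs this action if all edges of path $i$ revealed before it are open. That has probability at least $\varphi_i(\tau)$. Integrating, the expected charge is at least $\Pr[X_i]\,\kappa_i$.

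The policy reaches $t$ by path $i$ with probability $\Pr[X_i]\,Q_i$, and the path it uses is open. Therefore
$$C^*\ \ge\ \mathbb E\Big[\min_{i\text{ open}}\kappa_i/Q_i\Big]. \tag{4}$$

**Testing one path.** Choose $\tau_0>0$ below half of every positive weight and sensing cost. Run phases with $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, until $t$ is reached or a blocked edge is found.

In phase $\tau$, walk along path $i$ as far as possible within distance $\tau$. Return to $s$ unless $t$ was reached. Then sense a set of cost at most $2\tau$ that is at least as good as the minimizer in $\varphi_i(\tau)$. To find such a set, round the sensing costs down to multiples of $\tau/m$. Then minimize the product of the open probabilities by the knapsack dynamic program, subject to rounded cost at most $\tau$.

The first phase is free. A later phase $\tau$ costs at most $4\tau$. It is entered only if $\tau/2<W_i$, and then with probability at most $\varphi_i(\tau/2)$. Since
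$$4\tau\,\varphi_i(\tau/2)\le16\int_{\tau/4}^{\tau/2}\varphi_i(\sigma)\,d\sigma,$$
the expected cost $K_i$ of the test is at most $16\kappa_i$. The test follows a fixed sequence of polynomial length until it finds a blocked edge, so $K_i$ can be computed exactly.

**Ordering the paths.** Test the paths in increasing order of $K_i/Q_i$. The expected cost is
$$\sum_i K_i\prod_{j<i}(1-Q_j)=\mathbb E\Big[\min_{i\text{ open}}K_i/Q_i\Big],$$
which is at most $16\,C^*$ by (4). ∎

# Chapter 5. Summary

## 5.1 Contributions

| Problem | Result |
|---|---|
| Sensing-CTP, $k$ disjoint paths, distance-based cost | PSPACE-hard within $k^{1/4-\varepsilon}$ |
| Sensing-CTP, disjoint paths, location-independent cost | 16-approximation |
| Sensing-CTP, series-parallel graphs | PSPACE-hard within $m^{1/3-\varepsilon}$ |
| Repeated CTP, no remote sensing | PSPACE-hard within $m^{1/6-\varepsilon}$ and $N^{1-\varepsilon}$ |

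## 5.2 Future Work

We do not know whether these exponents are optimal. The fourth power in (3) has two sources. About $\Lambda^2$ nodes are needed to prevent collisions, and about $\Lambda^2$ paths are needed to protect both premises of a rule.

Our results do not settle the approximability of basic CTP, with one trip and no sensing. Both reductions let the agent see an edge from afar and profit from it later. With local observation, seeing an edge means standing at it, and Theorem 3.8 needs many trips to turn this into a large gap.
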